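# Adaptive Submodular Bandits without Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy policy for an adaptive submodular function is near optimal even when the states of items are correlated. Existing efficient methods for *learning* such a policy need independent states. We remove this requirement in the model of Gabillon *et al.*, where each item succeeds or fails and the reward is a known function of the successes. We allow any unknown distribution under which the reward is adaptive submodular and each item always has a conditional probability at least $\delta$ of failing.

For rewards with bounded overlap, such as coverage with bounded frequency, we give an algorithm whose $(1-1/e-\varepsilon)$-regret is polynomial in the number of items and does not grow with time. For every submodular reward, we obtain $O(\sqrt n)$ regret at a constant ratio that depends only on $\delta$. Both results rest on the fact that adaptive submodularity bounds the unknown dependence between items in terms of the known reward.

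## 1 Introduction

In adaptive submodular maximization [10], a policy chooses $K$ out of $L$ items and sees the state of each item after choosing it. When the distribution of states is known, the greedy policy earns a $1-1/e$ fraction of the optimum. This guarantee allows correlated states, which is a main reason for the popularity of the framework.

Gabillon *et al.* [8] introduced the bandit version of the problem, where the distribution is learned over many episodes. A policy can meet exponentially many contexts. They concluded that further structure is needed, assumed independent states, and left correlations as an open problem. Later work improved the regret and widened the class of objectives, but kept independence [1, 9, 12, 13, 19].

We show that adaptive submodularity itself supplies the missing structure. We place no parametric or graphical restriction on the distribution. We only ask that no success is ever almost certain.

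Our contributions are the following.

1. We prove that one item can change the success probability of another only to the extent that the two items overlap in the reward.
2. When the overlap is bounded, we show that each success probability is nearly determined by $O(\log L)$ items, under any policy. This yields an algorithm with polynomial, time-independent regret at ratio $1-1/e-\varepsilon$.
3. For arbitrary overlap, we prove that the adaptivity gap is constant. This gives a constant ratio with regret $O(K\sqrt{nL\log L})$.
4. We show that regret against the greedy policy itself, the measure used in [8], can be linear for exponentially many episodes.

## 2 Adaptive Submodularity

Let $I=\{1,\dots,L\}$ be the items, with $L\ge2$ and $K\le L$. The *state* is a random set $X\subseteq I$ of successful items, drawn from a distribution $P$. The reward for choosing $A\subseteq I$ is $F(A\cap X)$, where $F$ is monotone and submodular, $F(\emptyset)=0$, and $0<F(i)\le1$ for each item $i$. This is the reward model of [8, Section 3.1] in which failures gain nothing and the reward depends only on the chosen items and their states. We write $S+i$ for $S\cup\{i\}$ and $F(T\mid S)$ for $F(S\cup T)-F(S)$.

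An *observation* is a pair $\mathbf y=(S,N)$ of disjoint sets, the observed successes and failures. Its domain is $\mathrm{dom}(\mathbf y)=S\cup N$. Choosing $A$ produces the observation $X\langle A\rangle=(A\cap X,A\setminus X)$. We write $(S',N')\succeq(S,N)$ if $S'\supseteq S$ and $N'\supseteq N$. An observation is *feasible* if its probability $P(\mathbf y)$ is positive. For a feasible $\mathbf y=(S,N)$ and an unobserved item $i$, the success probability and the expected gain are:

$$p_i(\mathbf y)=P(i\in X\mid\mathbf y),\qquad g_i(\mathbf y)=p_i(\mathbf y)\,F(i\mid S).\tag{1}$$

**Definition 1.** *The reward is* adaptive submodular *under $P$ if $g_i(\mathbf y)\ge g_i(\mathbf y')$ for all feasible $\mathbf y'\succeq\mathbf y$ and all $i\notin\mathrm{dom}(\mathbf y')$.*

Let $\pi^*$ be an optimal deterministic $K$-step policy and $\mathrm{OPT}$ its expected reward. The greedy policy $\pi^g$ always chooses an item that maximizes $g_i(\mathbf y)$.

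## 3 Correlated States in Bandit Setting

The learner knows $F$ but not $P$. In each of $n$ episodes, a fresh state is drawn from $P$. The learner adaptively chooses at most $K$ items and sees only their states. If it chooses $A_t$ in state $X_t$, its *$\alpha$-regret* is:

$$R_\alpha(n)=\alpha\,n\,\mathrm{OPT}-\mathbb E\Big[\sum_{t=1}^nF(A_t\cap X_t)\Big].\tag{2}$$

### 3.1 Model

Throughout, the reward is adaptive submodular under $P$. We make one further assumption on $P$.

**Assumption 1.** *For some $\delta\in(0,1)$, we have $p_i(\mathbf y)\le1-\delta$ for all feasible $\mathbf y$ and all $i\notin\mathrm{dom}(\mathbf y)$.*

The assumption holds, for instance, if each sensor in a network has an independent defect with probability $\delta$, in addition to any correlated causes of failure. It is one-sided. Success probabilities may be arbitrarily small, and one observation may multiply them by an arbitrarily large factor.

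Such correlations cannot be ignored. Let $F(S)=\mathbb 1\{S\ne\emptyset\}$ and $L=2K\ge4$. A hidden switch is on with probability $2/K$. The first $K$ items succeed independently with probability $1/2$ if it is on, and fail otherwise. The other $K$ items succeed independently with probability $1/(2K)$. This instance is in our model with $\delta=1/2$. A policy that treats the true marginals as independent chooses the first group and earns at most $2/K$, whereas $\mathrm{OPT}\ge1-e^{-1/2}$.

Our main tool is the following inequality (Lemma 1). Let $p^+$ and $p^-$ be the success probabilities of item $i$ after $(S,N)$ is extended by a success or a failure of item $j$. If $F(i\mid S)>0$, then:

$$p^+\ \ge\ p^-\ \ge\ \left(1-\frac{F(i\mid S)-F(i\mid S+j)}{\delta\,F(i\mid S)}\right)p^+.\tag{3}$$

Given $\delta$, the factor in parentheses does not depend on $P$. This suggests the following parameter of the reward.

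**Definition 2.** *The reward has* overlap *at most $d\ge1$ if there are known numbers $a_{ij}\ge0$ such that $F(i\mid S)-F(i\mid S+j)\le a_{ij}$ for all $S\subseteq I\setminus\{i,j\}$, and $\sum_{j\ne i}a_{ij}\le d\,F(i)$ for all $i$.*

In weighted coverage, we can take $a_{ij}$ to be the weight covered by both $i$ and $j$. So the overlap is at most $d$ if each element is covered by at most $d+1$ items. An item may still overlap with, and depend on, all other items. For the movie reward in [8], the overlap is bounded by the largest number of genres of one movie. We remove the bound on the overlap in Section 4.

### 3.2 Algorithm

Our method, *Local Adaptive Submodular Maximization* (LASM), predicts each item from a small neighborhood that is computed from $F$. Fix $\varepsilon\in(0,1/8]$ and set:

$$\eta=\frac{\varepsilon}{4d},\qquad u_{ij}=\frac{a_{ij}}{\eta\,\delta\,F(i)},\qquad m_0=\lceil\log(2L^2/\varepsilon)\rceil.\tag{4}$$

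For each $i$, sort the numbers $u_{ij}$ as $u_{i,(1)}\ge u_{i,(2)}\ge\dots$ and pad the list with zeros. Let $m_i$ be the smallest integer, at least $m_0$, such that:

$$m_i\sum_{r>m_i}u_{i,(r)}^2\le\frac{\varepsilon^2}{8}.\tag{5}$$

The *neighborhood* $J_i$ consists of the $\min\{m_i,L-1\}$ items $j\neq i$ with the largest $u_{ij}$. Let $m=\max_im_i$ and $M=\lceil KL\,3^m/\varepsilon^2\rceil$.

The *local context* $\mathbf c_i(\mathbf y)$ is the restriction of $\mathbf y$ to $J_i$. An item is *active* in $\mathbf y=(S,N)$ if it is unobserved and $F(i\mid S)\ge\eta F(i)$.

---

**Algorithm 1** LASM: Local adaptive submodular maximization.

1. **Find the scale.** In each episode, choose one uniformly random item $i$ and toss a coin that shows heads with probability $\mathbb 1\{i\in X\}F(i)$. Stop at the second head. Let $\tau$ be the number of these episodes.
2. **Estimate.** For each $i$ and each $B\subseteq J_i$ with $|B|<K$, choose $B+i$ in $M\tau$ episodes. For each observation $\mathbf c$ with domain $B$, let $\hat p_i(\mathbf c)$ be the success rate of $i$ in those of these episodes that show $\mathbf c$, or $0$ if there are none.
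3. **Maximize.** In all later episodes, make $K$ steps. In observation $\mathbf y=(S,N)$, choose the active item with the largest index $\hat p_i(\mathbf c_i(\mathbf y))\,F(i\mid S)$. If no item is active, choose any unobserved item. Break ties by a fixed order.

---

### 3.3 Analysis

Theorem 1 is our first main result. The lemmas are proved in Appendix A.

**Theorem 1.** *Let the reward have overlap at most $d$. For every distribution in our model and every $n$, the regret of* LASM *satisfies:*

$$R_{1-1/e-5\varepsilon}(n)\le\frac{6KL^3\,6^m}{\varepsilon^2},\qquad m\le2^{\lceil256d^4/(\varepsilon^4\delta^2)\rceil}\,\lceil\log(2L^2/\varepsilon)\rceil.\tag{6}$$

*In particular, for fixed $d$, $\delta$, and $\varepsilon$, the regret and the computation per episode are polynomial in $L$.*

*Proof.* The bound on $m$ is Lemma 3. We may assume that $\mathrm{OPT}>0$. Let $\bar g=\frac1L\sum_ig_i(\emptyset,\emptyset)$. Then $\bar g\le\mathrm{OPT}\le\mathbb E[F(X)]\le L\bar g$. Since $\Pr(\tau=t)=(t-1)\bar g^2(1-\bar g)^{t-2}$, we have:

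$$\mathbb E[\tau]=\frac2{\bar g}\le\frac{2L}{\mathrm{OPT}},\qquad\mathbb E\Big[\frac1\tau\Big]\le\mathbb E\Big[\frac1{\tau-1}\Big]=\bar g\le\mathrm{OPT}.\tag{7}$$

Run the first two phases to completion, even if this takes more than $n$ episodes, and apply the resulting policy to a fresh state $X$. Let $V_k$ be its expected reward after $k$ steps, averaged over the estimates. Fix $k<K$ and let $\mathbf y=(S,N)$ be the observation after $k$ steps. Let $\Gamma$ be the largest gain $g_i(\mathbf y)$ of an active item, or $0$ if there is none. By adaptive submodularity, $\Gamma\le\mathrm{OPT}$. The rest of the proof has three steps.

First, we show that the chosen item gains almost $\Gamma$. Define the excess estimation error:

$$e_i(\mathbf c)=\big[\,|\hat p_i(\mathbf c)-p_i(\mathbf c)|-\varepsilon p_i(\mathbf c)\,\big]^+,$$

and let $Z$ be the sum of $e_i(\mathbf c_i(\mathbf y))$ over the active items. A local context can occur only if $X$ agrees with it, and $X$ is independent of the estimates. Each item has at most $3^m$ local contexts. So Lemma 5 and (7) give:

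$$\mathbb E[Z]\le\sum_{i,\mathbf c}P(\mathbf c)\,\mathbb E[e_i(\mathbf c)]\le\frac{L3^m}{2\varepsilon M}\,\mathbb E\Big[\frac1\tau\Big]\le\frac{\varepsilon\,\mathrm{OPT}}K.\tag{8}$$

Given the estimates, the policy is deterministic. By Lemma 4 and a union bound, with probability at least $1-\varepsilon/K$ all active items satisfy:

$$e^{-\varepsilon}p_i(\mathbf c_i(\mathbf y))\le p_i(\mathbf y)\le e^{\varepsilon}p_i(\mathbf c_i(\mathbf y)).\tag{9}$$

Write $\theta_i=p_i(\mathbf c_i(\mathbf y))F(i\mid S)$. The index of item $i$ is within $\varepsilon\theta_i+e_i(\mathbf c_i(\mathbf y))$ of $\theta_i$. Hence the chosen item $j$ satisfies $(1+\varepsilon)\theta_j\ge(1-\varepsilon)\theta_i-Z$ for every active $i$. On the event (9), this implies:

$$g_j(\mathbf y)\ge e^{-2\varepsilon}\,\frac{1-\varepsilon}{1+\varepsilon}\,\Gamma-Z\ge(1-4\varepsilon)\Gamma-Z.$$

Outside this event, we use $g_j(\mathbf y)\ge0$ and $\Gamma\le\mathrm{OPT}$. Taking expectations yields:

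$$V_{k+1}-V_k\ge(1-4\varepsilon)\,\mathbb E[\Gamma]-\frac{2\varepsilon\,\mathrm{OPT}}K.\tag{10}$$

Second, we bound $\mathbb E[\Gamma]$ from below. After observing $\mathbf y$, run $\pi^*$ from its start on the same state, and let $S^*$ be its successes. Then $F(S^*)\le F(S)+F(S^*\mid S)$. Expand $F(S^*\mid S)$ into the increments of the items outside $\mathrm{dom}(\mathbf y)$, in the order in which $\pi^*$ chooses them.

- The items that are inactive in $\mathbf y$ contribute at most $\eta\sum_{i\in S^*}F(i)$. By Lemma 2, this is at most $\varepsilon F(S^*)$.
- An item $i$ that is active in $\mathbf y$ contributes $g_i(\mathbf y')$ in conditional expectation, where $\mathbf y'\succeq\mathbf y$ is everything seen before it. This is at most $\Gamma$.

It follows that:

$$K\,\mathbb E[\Gamma]\ge(1-\varepsilon)\,\mathrm{OPT}-V_k.\tag{11}$$

Finally, (10) and (11) give $V_{k+1}-V_k\ge((1-7\varepsilon)\mathrm{OPT}-V_k)/K$. Starting from $V_0=0$, we obtain:

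$$V_K\ge(1-1/e)(1-7\varepsilon)\,\mathrm{OPT}\ge(1-1/e-5\varepsilon)\,\mathrm{OPT}.$$

The first two phases take at most $(1+L2^mM)\tau$ episodes. Whatever the estimates are, the learned policy has value at most $\mathrm{OPT}$. So the expected total reward is at least $nV_K-(1+L2^mM)\,\mathbb E[\tau]\,\mathrm{OPT}$. By (7), the regret is at most $2L(1+L2^mM)$, which implies (6). ∎

### 3.4 Discussion of Theoretical Results

Theorem 1 recovers, up to $5\varepsilon$, the guarantee of the greedy policy that knows $P$. The bound involves neither $n$, nor gaps between gains, nor a lower bound on the success probabilities. It is polynomial even though $P$ can have exponentially many free parameters.

The delicate step is Lemma 4. Many weak influences outside $J_i$ can add up to a large one. Moreover, the policy can use those items to decide which members of $J_i$ to observe, so the local context is a biased sample. Condition (5) makes the concentration of the weak influences strong enough to cover all $2^{|J_i|}$ such decisions.

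The degree of the polynomial in (6) is very large in the worst case. It is an absolute constant if each item has $a_{ij}>0$ for only $D=O(\log L)$ items $j$, because then $m\le\max\{m_0,D\}$.

Under independence, Gabillon *et al.* [8] bound the regret against $\pi^g$ itself by $\log n$ times a polynomial in $L$ and the inverse gaps. A *gap* is the difference between the gain of the greedy item and that of another item, in an observation reached by $\pi^g$. No such bound exists in our model. The proof is in Appendix B.

**Proposition 1.** *For every $L\ge4$, every $n\le2^{L-4}$, and every learning algorithm, there is an instance with $d=1$, $\delta=0.49$, and all gaps at least $\Delta=1/(5600L^2)$, on which the expected regret against $\pi^g$ is at least $n\Delta/4$.*

## 4 Unbounded Overlap

We now let $F$ be any monotone submodular function. This case admits strong global correlations, such as the hidden switch in Section 3.1.

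We use the online greedy algorithm of Streeter and Golovin [17], which runs $K$ copies of Exp3 over the items. In each episode, copy $k$ chooses the $k$-th item and is rewarded with its realized marginal gain. A repeated item gains nothing. The algorithm does not adapt within an episode, and it needs to know neither $F$ nor $\delta$ if it sees the realized gains. Our second main result is that it competes with the best *adaptive* policy.

**Theorem 2.** *Let $\beta=1+1/\delta$ and $\alpha=(1-e^{-\beta})/\beta$. For every reward and distribution in our model, the online greedy algorithm satisfies:*

$$R_\alpha(n)\le3K\sqrt{nL\log L}.\tag{12}$$

The ratio exceeds $0.316$ at $\delta=1/2$ and tends to $(1-e^{-2})/2>0.432$ as $\delta\to1$. Letting $n\to\infty$ shows that some fixed set of $K$ items earns at least $\alpha\,\mathrm{OPT}$. So the adaptivity gap is $O(1/\delta)$.

*Proof.* Let $G(A)=\mathbb E[F(A\cap X)]$, and let $x_i$ be the probability that $\pi^*$ chooses item $i$. We first prove that for every fixed set $A$:

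$$\sum_ix_i\,\big(G(A+i)-G(A)\big)\ge\mathrm{OPT}-\beta\,G(A).\tag{13}$$

Draw independent states $X$ and $Y$, and run $\pi^*$ on $X$. The left side of (13) is the expected sum of $g_i(Y\langle A\rangle)$ over the items $i\notin A$ that $\pi^*$ chooses.

Fix such an item. Let $H$ be the items outside $A$ that $\pi^*$ chose before it, and let $T=H\cap X$. Define:

$$f_0=F(i\mid T),\qquad f_1=F(i\mid T\cup(A\cap X)),\qquad f_2=F(i\mid T\cup(A\cap Y)).$$

We claim that:

$$g_i(Y\langle A\rangle)\ge p_i(X\langle A\cup H\rangle)\left(f_2-\frac{f_0-f_1}\delta\right).\tag{14}$$

If $f_1=0$ or $f_2=0$, the right side is not positive. Otherwise, let $N=(A\setminus Y)\cup(H\setminus X)$. Lemma 7 gives a feasible observation $(Q,N)\succeq Y\langle A\rangle$ with $Q\subseteq T\cup(A\cap Y)$ and $p_i(Q,N)\ge p_i(T,N)$. Therefore:

$$\begin{aligned}
g_i(Y\langle A\rangle)&\ge g_i(Q,N)\ge p_i(T,N)\,f_2\\
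&\ge p_i\big(T,\,A\cup(H\setminus X)\big)\,f_2\\
&\ge p_i(X\langle A\cup H\rangle)\left(1-\frac{f_0-f_1}{\delta f_0}\right)f_2.
\end{aligned}$$

The second line adds failures and uses Lemma 1. The third line is Lemma 6, applied to the successes $A\cap X$. Since $f_2\le f_0$, the claim (14) follows.

Condition on $Y$, on $X\langle A\rangle$, and on the history of $\pi^*$ before it chooses $i$. Then $f_0$, $f_1$, and $f_2$ are fixed, and $i\in X$ with probability $p_i(X\langle A\cup H\rangle)$. So in expectation we may replace this probability in (14) by $\mathbb 1\{i\in X\}$.

The sums over $i$ now telescope. Let $S^*$ be the successes of $\pi^*$ and $T^*=S^*\setminus A$. The left side of (13) is at least the expectation of:

$$\begin{aligned}
&F(T^*\mid A\cap Y)-\frac{F(T^*)-F(T^*\mid A\cap X)}\delta\\
&\qquad\ge F(T^*)-F(A\cap Y)+\frac{F(S^*)-F(T^*)-F(A\cap X)}\delta\\
&\qquad\ge F(S^*)-F(A\cap Y)-\frac{F(A\cap X)}\delta.
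\end{aligned}$$

The first inequality uses $S^*\subseteq T^*\cup(A\cap X)$. The second uses $F(S^*)\ge F(T^*)$ and $\delta<1$. This proves (13).

It remains to bound the regret. On any fixed sequence of $n$ reward vectors in $[0,1]^L$, suitably tuned Exp3 has expected regret at most $3\sqrt{nL\log L}$ against every arm [3, Corollary 3.2]. The reward vectors of copy $k$ depend only on the states and on the earlier copies, so this bound applies to it.

Let $A_{k,t}$ be the items of the first $k$ copies in episode $t$. This set is independent of $X_t$. Put $W_k=\frac1n\sum_t\mathbb E[G(A_{k,t})]$ and $r=3\sqrt{L\log L/n}$. Average the Exp3 guarantee over the arms with weights $x_i/K$, and apply (13):

$$W_k\ge W_{k-1}+\frac{\mathrm{OPT}-\beta W_{k-1}}K-r.$$

If $\beta\le K$, iterating gives $W_K\ge(1-(1-\beta/K)^K)\,\mathrm{OPT}/\beta-Kr\ge\alpha\,\mathrm{OPT}-Kr$. If $\beta>K$, then $W_K\ge W_1\ge\mathrm{OPT}/K-r\ge\alpha\,\mathrm{OPT}-r$. ∎

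## 5 Related Work

The closest work is that of Gabillon *et al.* [8] and its extension to item features [9]. Agarwal *et al.* [1] gave a general reduction from offline approximation to semi-bandit learning. Its regret was recently improved, and its scope extended, in [12, 13, 19]. These results apply to independent states and cover more objectives than ours. We are not aware of an earlier polynomial regret bound for a comparable class of correlated adaptive submodular problems.

Asadpour and Nazerzadeh [2] proved an adaptivity gap of $e/(e-1)$ for independent states. They also showed that the gap can be linear under correlations when adaptive submodularity is not assumed. Tang [18] bounded the gap by a degree of independence, which tends to zero on the example in Section 3.1.

Several of our tools are borrowed. Inequality (11) adapts the greedy analysis of Golovin and Krause [10]. The algorithm in Section 4 is from [15, 17], where it is compared to the best fixed set. Comparing a policy to an independent copy of the state is standard for independent items [4, 11], and Lemmas 6 and 7 are what make it work under correlations. The numbers $u_{ij}$ resemble the influence coefficients of Dobrushin [6], but here they are derived from the reward rather than assumed. Splitting sorted weights into a head and a concentrated tail is familiar from threshold functions [16]. Prediction from small neighborhoods is used in learning Ising models [5], where a sparse graph is assumed.

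## 6 Conclusions

Independence is not needed to learn adaptive submodular policies for items that succeed or fail. The property that makes the greedy policy work also ties the unknown distribution to the known reward, tightly enough for polynomial regret.

Our results have three limitations. First, for unbounded overlap we prove a constant ratio, and we do not know whether $1-1/e$ can be learned. Second, our guarantees degrade as $\delta\to0$, and we do not know whether Assumption 1 is necessary. Third, (3) shows that adaptive submodularity excludes negative correlations between items that still have value. Applications with such correlations, such as users with a fixed number of favorite genres, need a different offline theory as well.

## A Technical Lemmas

Call a set $S$ *feasible* if $P(S\subseteq X)>0$. By Assumption 1, adding a failure preserves feasibility. So an observation $(S,N)$ is feasible exactly when $S$ is.

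**Lemma 1.** *Let $(S,N)$ be feasible, let $i\ne j$ be unobserved, and let $F(i\mid S)>0$. Put $p=p_i(S,N)$ and $p^-=p_i(S,N+j)$. Then $p^-\le p$. If $S+j$ is feasible, then $p^+=p_i(S+j,N)$ satisfies:*

$$p\le p^+,\qquad p^-\ge\Big(1-\frac{1-r}\delta\Big)p^+,\qquad\text{where }r=\frac{F(i\mid S+j)}{F(i\mid S)}.$$

*Proof.* A failure does not change $F(i\mid S)$, so adaptive submodularity gives $p^-\le p$. If $S+j$ is feasible, then $q=p_j(S,N)\in(0,1-\delta]$ and $p=qp^++(1-q)p^-$. Hence $p\le p^+$.

Adaptive submodularity also gives $rp^+\le p$. So $(1-q)p^-\ge(r-q)p^+$, which means that $p^-\ge(1-\frac{1-r}{1-q})p^+$. Now use $1-q\ge\delta$. ∎

**Lemma 2.** *If the overlap is at most $d$, then $\sum_{i\in S}F(i)\le4d\,F(S)$ for all $S$.*

*Proof.* Let $R$ contain each item of $S$ independently with probability $1/(2d)$. Then:

$$F(S)\ge F(R)\ge\sum_{i\in R}\Big(F(i)-\sum_{j\in R\setminus\{i\}}a_{ij}\Big).$$

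The expectation of the right side is at least $\frac1{2d}\cdot\frac12\sum_{i\in S}F(i)$. ∎

**Lemma 3.** *For all items $i$, $m_i\le2^{\lceil256d^4/(\varepsilon^4\delta^2)\rceil}m_0$.*

*Proof.* The numbers $u_{ij}$ sum to at most $U=4d^2/(\varepsilon\delta)$, so $u_{i,(r)}\le U/r$. Let $\mu_h=2^hm_0$, and let $s_h$ be the sum of $u_{i,(r)}$ over $\mu_h<r\le\mu_{h+1}$. Then:

$$\sum_{h\ge0}\mu_h\sum_{r>\mu_h}u_{i,(r)}^2\le U\sum_{h\ge0}\sum_{l\ge h}2^{h-l}s_l\le2U^2.$$

So one of the first $\lceil16U^2/\varepsilon^2\rceil$ values of $\mu_h$ satisfies (5). ∎

**Lemma 4.** *Fix a deterministic policy and an item $i$. With probability at least $1-\varepsilon/L^2$, inequality (9) holds at every step at which $i$ is active.*

*Proof.* Fix $B\subseteq J_i$ and condition on $\mathbf c=X\langle B\rangle$. If $p_i(\mathbf c)=0$, then $p_i$ vanishes on all feasible extensions of $\mathbf c$. So assume that $p_i(\mathbf c)>0$.

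Let $A_k$ be the first $k$ chosen items and $\mathbf z_k=X\langle B\cup A_k\rangle$. Stop this process at the first $k$ at which one of the following holds:

- the episode ends;
- the next item is in $(J_i\setminus B)+i$;
- $F(i\mid(B\cup A_k)\cap X)<\eta F(i)$.

Given $\mathbf c$ and the first $k$ steps, the state has law $P(\cdot\mid\mathbf z_k)$. So the stopped sequence $p_i(\mathbf z_k)$ is a martingale that starts at $p_i(\mathbf c)$.

The martingale can move only when the next item $j$ lies outside $J_i$. For such an item, (5) gives $u_{ij}\le1/2$. By Lemma 1, the two possible next values have ratio at least $1-u_{ij}$. Hence the increment $\xi$ of $\log p_i(\mathbf z_k)$ lies in an interval of length $2u_{ij}$.

Let $\mu$ be the conditional mean of $\xi$. Hoeffding's lemma [14] gives $\mathbb E[e^{\lambda\xi}]\le\exp(\lambda\mu+\lambda^2u_{ij}^2/2)$ for all real $\lambda$, conditionally on the past. Since $\mathbb E[e^\xi]=1$, this inequality and Jensen's give $-u_{ij}^2/2\le\mu\le0$. Therefore $\mathbb E[e^{\lambda\xi}]\le\exp(\lambda^2u_{ij}^2)$ whenever $|\lambda|\ge1$, and the stopped sequence

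$$\exp\Big(\lambda\log\frac{p_i(\mathbf z_k)}{p_i(\mathbf c)}-\lambda^2\sum_{j\in A_k\setminus J_i}u_{ij}^2\Big)$$

is a nonnegative supermartingale that starts at $1$. By (5), the sum in the exponent is at most $\varepsilon^2/(8m_i)$. The maximal inequality for nonnegative supermartingales, with $\lambda=\pm4m_i/\varepsilon$, shows that the stopped process satisfies:

$$\Pr\Big(\max_k\Big|\log\frac{p_i(\mathbf z_k)}{p_i(\mathbf c)}\Big|>\varepsilon\Big)\le2e^{-2m_i}.$$

Average over $\mathbf c$ and take a union bound over $B$. The total failure probability is at most $2^{m_i}\cdot2e^{-2m_i}\le2e^{-m_0}\le\varepsilon/L^2$.

Now suppose that $i$ is active in the observation $\mathbf y$ after step $k$, and take $B=A_k\cap J_i$. The process for this $B$ has not stopped before $k$, because all its earlier observations are contained in $\mathbf y$. Moreover, $\mathbf z_k=\mathbf y$ and $\mathbf c=\mathbf c_i(\mathbf y)$. So (9) holds outside the failure event. ∎

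**Lemma 5.** *For every feasible local context $\mathbf c$ estimated by* LASM*, $P(\mathbf c)\,\mathbb E[e_i(\mathbf c)\mid\tau]\le1/(2\varepsilon M\tau)$.*

*Proof.* Write $p=p_i(\mathbf c)$ and $\hat p=\hat p_i(\mathbf c)$. If $p=0$, then $\hat p=0$. Otherwise, $e_i(\mathbf c)\le(\hat p-p)^2/(4\varepsilon p)$, because $x-b\le x^2/(4b)$ for $b>0$.

Given $\tau$, the number $\nu$ of episodes behind $\hat p$ is binomial with parameters $M\tau$ and $P(\mathbf c)$. We have $\mathbb E[(\hat p-p)^2\mid\nu]\le2p/(\nu+1)$, including when $\nu=0$. The claim follows from $\mathbb E[1/(\nu+1)\mid\tau]\le1/(M\tau P(\mathbf c))$. ∎

**Lemma 6.** *Let $S$, $R$, $N$, and $\{i\}$ be disjoint, let $S\cup R$ be feasible, and let $F(i\mid S\cup R)>0$. Then:*

$$p_i(S,N\cup R)\ge\left(1-\frac{F(i\mid S)-F(i\mid S\cup R)}{\delta\,F(i\mid S)}\right)p_i(S\cup R,N).$$

*Proof.* We use induction on $|R|$. The case $R=\emptyset$ is trivial. Let $R=R'+j$ and put:

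$$\rho=\frac{F(i\mid S\cup R')}{F(i\mid S)},\qquad r=\frac{F(i\mid S\cup R)}{F(i\mid S\cup R')},\qquad t=1-\frac{1-\rho}\delta.$$

The claimed factor equals $t-\rho(1-r)/\delta$. If $t\le0$, there is nothing to prove. Otherwise, the induction hypothesis and Lemma 1 give:

$$p_i(S,N\cup R)\ge t\,p_i(S\cup R',N+j)\ge t\Big(1-\frac{1-r}\delta\Big)p_i(S\cup R,N).$$

The claim follows from $t\le\rho$. ∎

The next lemma lets us combine successes from two different states, even if their union is infeasible.

**Lemma 7.** *Let $S$ and $T$ be feasible. Let $R=S\cup T$, $N$, and $\{i\}$ be disjoint, and let $F(i\mid R)>0$. Then there is a feasible $Q$ with $S\subseteq Q\subseteq R$ and $p_i(Q,N)\ge p_i(T,N)$.*

*Proof.* For feasible $Q\subseteq R$, let $v(Q)=p_i(Q,N)$. By Lemma 1, $v$ is nondecreasing. Both $S$ and $T$ extend to maximal feasible subsets of $R$, so it suffices to show that all maximal feasible subsets have the same value. We prove, by downward induction on $|Q|$, that this holds for the maximal sets that contain a given feasible $Q$.

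Suppose first that $F(l\mid Q)=0$ for all $l\in R\setminus Q$. Adding items of $R$ then never changes the marginal reward of $i$. By Lemma 1 with $r=1$, it never changes $v$.

Otherwise, fix $l\in R\setminus Q$ with $F(l\mid Q)>0$. The set $\{l\}$ is feasible, so Lemma 1 gives $p_l(Q,\emptyset)\ge p_l(\emptyset,\emptyset)>0$. It also gives $p_l(Q+j,\emptyset)>0$ whenever $j\ne l$ and $Q+j$ is feasible. Thus $Q+l$ and all such sets $Q+j+l$ are feasible.

In particular, every maximal set above $Q$ contains some $Q+j$ with $j\notin Q$. By the induction hypothesis for $Q+j$, its value equals that of a maximal set above $Q+j+l$. By the induction hypothesis for $Q+l$, this value does not depend on $j$. ∎

## B Regret against the Greedy Policy

We prove Proposition 1. The items are $L-2$ *keys* and two further items $a$ and $b$. Let $K=L-1$, $\gamma=1/(400L^2)$, and $\kappa=4\gamma L$. Key $j$ has weight $w_j=\frac12+\frac j{2(L-2)}$, and $w_a=w_b=1/5$. Define:

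$$F(S)=\sum_{i\in S}w_i-\kappa\binom{|S|}2.$$

This is a coverage function with one private element for each item and one element of weight $\kappa$ for each pair. Its overlap is at most $1$.

Identify a state with its indicator vector $x$. For a function $\sigma:\{0,1\}^{L-2}\to\{-1,1\}$ of the key states, let:

$$P_\sigma(x)\propto\exp\Big(4\gamma\binom{|x|}2+\gamma\,\sigma(x_{\mathrm{keys}})(x_a-x_b)\Big).$$

**The instance is in our model.** The mixed second differences of the first term in the exponent equal $4\gamma$, and those of the second are at least $-4\gamma$. So $P_\sigma$ is log-supermodular, and remains so given any observation. The FKG inequality [7] states that increasing functions are nonnegatively correlated under such a distribution. Hence a failure never increases a gain.

Given all other states, the log-odds of an item lie in $[-4\gamma L,4\gamma L]$. So $|p_i(\mathbf y)-1/2|\le\gamma L$ for all $\mathbf y$, and Assumption 1 holds with $\delta=0.49$. A success multiplies $p_i$ by at most $1/(1-\kappa)$, and multiplies $F(i\mid S)$ by at most $1-\kappa$. So the reward is adaptive submodular.

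**The gaps are large.** Each gain is within $\gamma L$ of $(w_i-\kappa|S|)/2$. So $\pi^g$ first chooses all keys in decreasing order of weight, with gaps at least $1/(5L)$.

Given the keys, comparing the four outcomes of $(x_a,x_b)$ yields $\sigma(x_{\mathrm{keys}})(p_a-p_b)\ge2\gamma/5$. Both items have the same marginal reward, which is at least $0.19$. So the last choice of $\pi^g$ is determined by $\sigma(x_{\mathrm{keys}})$, with gap at least $\gamma/14=\Delta$.

**The last choice cannot be learned.** Draw $\sigma$ uniformly, and show the learner the whole state after each episode. We may assume that the learner omits exactly one item. Let $j$ be the first of $a$ and $b$ that it chooses, and let $j'$ be the other.

Relative to $F(X)$, omitting a key loses at least $0.49^2>1/5$ in conditional expectation. Omitting $j'$ never loses more than $1/5$. So the learner earns at most $\mathbb E[F(X\setminus\{j'\})]$, the reward for choosing all keys and $j$. The item $j$ depends only on the past, the learner's randomness, and the key states. Hence the regret in an episode is at least $\Delta$ times the probability that $j$ differs from the last choice of $\pi^g$.

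The law of the keys does not depend on $\sigma$, and each key pattern has probability at most $(1/2+\gamma L)^{L-2}\le2^{3-L}$. So in each of the first $2^{L-4}$ episodes, the pattern is new with probability at least $1/2$. The sign of a new pattern is independent of the past, so $j$ is then wrong with probability $1/2$. The regret averaged over $\sigma$ is therefore at least $n\Delta/4$, and some $\sigma$ attains this bound. ∎
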